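\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tc}{\theta_{chaos}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{The range of validity of the linear-plus-chaos approximation in ridge regression with random features and a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dabo and Bigot describe the risks of random feature ridge regression on data with a bounded variance profile by replacing the feature matrix with its linear-plus-chaos approximation. We determine how far boundedness can be relaxed. Let $\ell$ be the first nonlinear Hermite degree of the activation, whose linear coefficient is assumed to be nonzero. Among row-stochastic profiles in which each coordinate carries a vanishing share of the variance of a sample, the approximation gives the correct training risk if and only if a Lindeberg-type condition on $\ell$-tuples of columns holds. In particular, in the proportional regime it gives the correct training and in-distribution predictive risks whenever the standard deviations are $o(n^{1/2-1/(2\ell)})$. This means $o(n^{1/3})$ for $x^3$ and $\tanh$, and $o(n^{1/4})$ for ReLU. The bound is optimal. At any fixed multiple of this size, we construct two mixture profiles that have the same linear-plus-chaos risks, however the coefficients are tuned, but different true training and predictive risks. The proofs rest on deterministic equivalents that hold on both sides of the threshold.
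\end{abstract}

\section{Introduction}

Consider a regression problem with $n$ observations $(y_i,x_i)\in\RR\times\RR^p$. The random features (RF) model fits them with a function
$$
f_\theta(x)=\sum_{a=1}^m\theta_a\,h(w_a^\top x),\qquad \theta\in\RR^m,
$$
where $h$ is an activation function and $w_1,\ldots,w_m$ are the rows of a random matrix $W$ that is not trained. When $n$, $p$ and $m$ are large and comparable, the analysis usually starts by replacing the feature matrix with the sum of a linear term and an independent noise \cite{Peche,BP,MM}. Dabo and Male \cite{DM} extended this ``linear-plus-chaos'' approximation to matrices with a variance profile. Dabo and Bigot \cite{DB} used it to describe RF ridge regression on predictors that are independent but not identically distributed, such as those of a mixture model.

Both works assume that the profile is bounded. This forces every sample to spread its variance over a positive fraction of the coordinates, and so excludes classes that are characterized by a few coordinates of large variance. In this paper we identify the profiles for which the approximation remains correct. We also show that beyond a sharp threshold it cannot be repaired by changing its coefficients.

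\subsection{Main contributions and related works}

\subsubsection{Ridge regression with a variance profile}

Let $\Gamma=(\gamma_{ik}^2)\in\RR^{n\times p}$ be a variance profile. As in \cite[Assumption 1.1]{DB}, its rows have a common mean, which we normalize to one. Thus
$$
u_{ik}=\gamma_{ik}^2/p,\qquad \sum_{k=1}^pu_{ik}=1 .
$$
We absorb the usual factor $p^{-1/2}$ in the predictors. The design $X$ has rows $x_i=(\sqrt{u_{ik}}\,x'_{ik})_{k\le p}$, where the $x'_{ik}$ are iid and standardized. The responses are $Y=X\beta+\varepsilon$, where $\beta$, $\varepsilon$, $X$ and $W$ are centered and independent, $\EE[\beta\beta^\top]=\alpha^2I_p$ and $\EE[\varepsilon\varepsilon^\top]=\sigma^2I_n$. With $H=h(WX^\top)\in\RR^{m\times n}$ and $\lambda>0$, set
$$
\hat\theta=\argmin_{\theta\in\RR^m}\Big(\frac1n\|Y-H^\top\theta\|^2+\lambda\|\theta\|^2\Big),
$$
$$
E_{train}=\frac1n\EE\|Y-H^\top\hat\theta\|^2,\qquad
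E_{test}=\frac1n\sum_{i=1}^n\EE\big(\tilde y_i-f_{\hat\theta}(\tilde x_i)\big)^2 .
$$
Here $\tilde x_i$ is an independent copy of $x_i$, and $\tilde y_i=\tilde x_i^\top\beta+\tilde\varepsilon_i$ has fresh noise. The test sample therefore has the same classes, in the same proportions, as the training sample. This is the setting of the experiments in \cite{DB}.

\subsubsection{The linear-plus-chaos approximation}

Expand $h=\sum_{j\ge0}c_j\mathrm{He}_j/\sqrt{j!}$ in Hermite polynomials, and put
$$
\theta_{lin}=c_1,\qquad \tc^2=\sum_{j\ge2}c_j^2,\qquad \ell=\min\{j\ge2:c_j\ne0\}.
$$
For instance, $\ell=3$ for $x^3$ and $\tanh$, and $\ell=2$ for ReLU. The \emph{lozenge model} has Gaussian entries $x'_{ik}$ and $w_{ak}$, and feature matrix
\begin{equation}\label{eq:lozenge}
H^\lozenge=\theta_{lin}WX^\top+\tc Z^G,
\end{equation}
where $Z^G$ is an independent standard Gaussian matrix. Its test features use the same $W$ and a fresh chaos term. Its risks $E^\lozenge_{train}$ and $E^\lozenge_{test}$ are the lozenge equivalents of \cite[Theorem 3.1]{DB}.\footnote{We use the variance-matching value of $\tc$, as in the iid formula of \cite{Peche} that is recalled in \cite{DB}. The series printed for $\tc$ in \cite{DB} is different: for $h(x)=x^3$ it gives $1$ instead of $\sqrt6$. The obstruction in Theorem \ref{thm:lower} applies to both values. Our proofs use no result of \cite{DB} or \cite{DM}.}

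\subsubsection{A Lindeberg-type condition on the profile}

For $S\subset\{1,\ldots,p\}$, write $u_i^S=\prod_{k\in S}u_{ik}$, and use the same notation for other vectors. We call
$$
\Lambda_S=\sum_{i=1}^nu_i^S
$$
the \emph{load} of $S$. It is the expected sum of squares of the monomial $x^S$ over the training sample. Informally, a monomial of small load cannot be estimated and acts as noise. Define
\begin{equation}\label{eq:rho}
\rho_n=\frac{\ell!}{n}\sum_{|S|=\ell}\Lambda_S\min(1,\Lambda_S).
\end{equation}
Up to $o(1)$, this is the mean of $\min(1,\Lambda_S)$ when $S$ consists of $\ell$ coordinates drawn from the law $(u_{ik})_k$ of a uniformly chosen row $i$.

Our first result has the form of the Lindeberg--Feller theorem. Provided that $\max_{i,k}u_{ik}\to0$, the lozenge equivalent of the training risk is correct \emph{if and only if} $\rho_n\to0$. Under a mild tail condition, $\rho_n\to0$ also validates the equivalent of the predictive risk. When $p\asymp n$, it follows that $\gamma_{\max}=\max_{i,k}\gamma_{ik}$ may be as large as
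$$
o\big(n^{\frac12-\frac1{2\ell}}\big),
$$
whatever the shape of the profile. The activation need not be odd or polynomial. In particular the result covers $\tanh$ and ReLU, for which an extension is conjectured in \cite{DB}.

\subsubsection{Application to mixture models}

Our second result shows that this order cannot be improved, even for mixtures with boundedly many classes. For every $c>0$, we construct two profiles with $\gamma_{\max}\le cn^{1/2-1/(2\ell)}$ that no set of $\ell-1$ columns can distinguish. For $h(x)=x^3$ they have eight and four classes. Their lozenge risks have the same limits, while their true training and predictive risks do not. At this scale, a correct formula must involve $\ell$ columns of the profile at a time. We give such a formula, which we call the \emph{tensor equivalent}.

\subsubsection{Comparison with earlier work}

Sufficient conditions for linearizing kernel and feature matrices are usually stated through a bounded covariance or the near-orthogonality of the data \cite{ElK,FW,WZ}. A failure of linearization for low-rank mixtures is observed numerically in \cite{SA}. The recent studies of heterogeneous designs in \cite{HYLA,MD} concern linear regression and linear features.

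For iid isotropic data in dimension $d$, it is known that the component of degree $\ell$ stops acting as noise when $n\asymp d^\ell$ \cite{MMM,LY,DLMY}. Hu, Lu and Misiakiewicz \cite{HLM} compute the RF risks on the sphere in this regime. Embedding such data in $\RR^p$ already suggests that the exponent $\frac12-\frac1{2\ell}$ cannot be exceeded. We prove that no profile fails earlier, we characterize the profiles that fail, and we show that the failure is not a matter of coefficients.

For iid anisotropic Gaussian data, the description of kernel eigenvalues as products of variances is due to Wortsman and Loureiro \cite{WL} and Karkada et al.\ \cite{KTLS}. Paquette, Xiao and Zhu \cite{PXZ} obtain the order of the eigenvalues of the RF covariance under a power law. The result closest to our tensor equivalent is that of Rizzi, Wortsman and Loureiro \cite{RWL}, who derive sharp risks for polynomial kernels on iid Gaussian data with a power-law covariance. They allow polynomial targets, whereas ours are linear. On the other hand, we treat finite width, non-Gaussian entries, non-polynomial activations and rows with arbitrary, different profiles. The dimension-free RF equivalents of \cite{DLM} assume iid samples and take the concentration of the features as a hypothesis.

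Several of our tools are borrowed. Deriving resolvent equivalents from the concentration of quadratic forms goes back to \cite{BZ,Yaskov}, and to \cite{LLC} for random features. Fixed-point equations and log-determinants for variance profiles are studied in \cite{HLN}. The replacement of Hermite polynomials by elementary symmetric polynomials is classical \cite{RV}. So are the leave-one-out identities for ridge regression and the parity construction of $(\ell-1)$-wise independent signs.

\subsection{Organization of the paper}

Section \ref{sec:notation} contains the assumptions and the probabilistic tools. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:examples} treats power-law profiles and shows that two of our assumptions cannot be dropped. Three auxiliary lemmas are proved in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

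The integers $p$ and $m$ depend on $n$, and $m/n\to\psi\in(0,\infty)$. No relation between $p$ and $n$ is required unless one is stated. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order on symmetric matrices. Constants $C$ may depend on $h$, $\psi$, $\lambda$, $\alpha$, $\sigma$ and the laws of the entries, but not on $n$, $p$ or the profile.

\begin{hyp}\label{hyp:entries}
The entries $x'_{ik}$ are iid, and so are the entries $w_{ak}$. Their two laws are fixed, have mean zero and variance one, and have finite moments of all orders.
\end{hyp}

\begin{hyp}\label{hyp:h}
The function $h$ is Borel, almost everywhere continuous and bounded in absolute value by a polynomial. Moreover, $\theta_{lin}\neq0$ and $\tc\neq0$.
\end{hyp}

\begin{hyp}\label{hyp:uan}
The rows of $(u_{ik})$ sum to one, and $\eta_n=\max_{i,k}u_{ik}\to0$.
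\end{hyp}

\begin{hyp}\label{hyp:test}
Either $\eta_n=O(n^{-\delta})$ for some $\delta>0$, or the $x'_{ik}$ are sub-Gaussian and $\eta_n=O(1/\log n)$.
\end{hyp}

\begin{rem}[Role of the assumptions]
Assumption \ref{hyp:uan} says that $\gamma_{\max}=o(\sqrt p)$. It is the analogue of Feller's negligibility condition. Assumption \ref{hyp:test} is used only for the predictive risk, to exclude samples of exceptionally large norm. We assume no bound on $\|X\|$ or on $\|H\|/\sqrt n$.
\end{rem}

We use the following form of hypercontractivity. The scalar case is in \cite[Chapter 10]{OD}, and the vector case follows from it by Minkowski's inequality.

\begin{lem}\label{lem:hyper}
Let $r\ge2$, and let $z$ be a vector-valued multilinear polynomial of degree at most $L$ in independent standardized variables whose absolute moments of order $r$ are at most $\mu$. Then $(\EE\|z\|^r)^{1/r}\le C(r,L,\mu)(\EE\|z\|^2)^{1/2}$.
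\end{lem}

\begin{definition}
Fix $L$ and $R$, and let $0<\eta\le1$. A random vector $z$ is \emph{$\eta$-regular} if it is a multilinear polynomial of degree at most $L$, without constant term, in independent variables, and
$$
\EE\|z\|^2\le R,\qquad \EE\|\nabla z\|^4\le\eta^2 .
$$
Here $\nabla z$ is the Jacobian matrix. Each variable is standard Gaussian, is a uniform sign, or has one of the laws of Assumption \ref{hyp:entries}.
\end{definition}

The constants in the next two lemmas may also depend on $L$ and $R$. They depend neither on the dimension nor on the number of vectors.

\begin{lem}\label{lem:quad}
If $z$ is $\eta$-regular, then $\|\EE[zz^\top]\|\le\eta$, and $\Var(z^\top Az)\le C\eta\|A\|^2$ for every deterministic matrix $A$.
\end{lem}

\begin{lem}\label{lem:res}
Let $(z_j)$ be finitely many independent $\eta$-regular vectors with covariances $\Sigma_j$, and let $A\succeq\lambda I$ be deterministic. Let $G=(A+\sum_jz_jz_j^\top)^{-1}$, and let $G_j$ be the same matrix with $z_j$ omitted. Put
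$$
q_j=z_j^\top G_jz_j,\qquad \delta_j=\EE\Tr[\Sigma_jG],\qquad
\bar G=\Big(A+\sum_j\frac{\Sigma_j}{1+\delta_j}\Big)^{-1}.
$$
For every $j$ and every deterministic $T\succeq0$ with $\Tr T\le1$,
$$
\EE(q_j-\delta_j)^2+\EE\big(\Tr[T(G-\bar G)]\big)^2\le C\eta^{1/4}.
$$
\end{lem}

\section{Main results}\label{sec:results}

\subsection{Validity of the lozenge equivalents}

Let $\mu_n$ and $\mu_n^\lozenge$ be the mean spectral distributions of $H^\top H/n$ and $H^{\lozenge\top}H^\lozenge/n$.

\begin{thm}\label{thm:iff}
Under Assumptions \ref{hyp:entries} to \ref{hyp:uan}, the following are equivalent.
\begin{itemize}
\item[(a)] $\rho_n\to0$.
\item[(b)] $E_{train}-E^\lozenge_{train}\to0$ for all $\lambda>0$ and $\alpha,\sigma\ge0$.
\item[(c)] $E_{train}-E^\lozenge_{train}\to0$ for $\alpha=0$, $\sigma=1$ and one value of $\lambda>0$.
\item[(d)] The L\'evy distance between $\mu_n$ and $\mu_n^\lozenge$ tends to zero.
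\end{itemize}
If Assumption \ref{hyp:test} also holds, these conditions imply $E_{test}-E^\lozenge_{test}\to0$ for all $\lambda,\alpha,\sigma$. Whether or not they hold, $\liminf(E_{train}-E^\lozenge_{train})\ge0$ when $\alpha=0$.
\end{thm}

The risks are affine in $\sigma^2$. Hence, if $\rho_n$ does not tend to zero, then for every $\lambda$ and $\alpha$ the training equivalent fails at all noise levels except possibly one.

\begin{cor}\label{cor:upper}
Suppose that Assumptions \ref{hyp:entries} to \ref{hyp:uan} hold and that $p\asymp n$.
\begin{itemize}
\item[(i)] If $\gamma_{\max}=o(n^{1/2-1/(2\ell)})$, both lozenge equivalents are correct.
\item[(ii)] If the column means of $\Gamma$ are bounded, the training equivalent is correct. So is the predictive equivalent, under Assumption \ref{hyp:test}.
\end{itemize}
\end{cor}

\subsection{Failure at the critical size}

\begin{thm}\label{thm:lower}
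Suppose that Assumptions \ref{hyp:entries} and \ref{hyp:h} hold and that $n/p\to\varphi\in(0,\infty)$, with $n$ a multiple of $2^\ell$. For every $c>0$ there are two sequences of row-stochastic profiles $\Gamma^A$ and $\Gamma^B$, with at most $2^\ell$ distinct rows and with
$$
2^{-1/2}\le\gamma_{ik}\le c\,n^{\frac12-\frac1{2\ell}}\quad\text{for large }n,
$$
that have the following properties.
\begin{itemize}
\item[(i)] Any $\ell-1$ columns of $\Gamma^A$ agree with the same columns of $\Gamma^B$, up to a permutation of the rows. The lozenge risks have the same limits for both profiles, whatever nonzero coefficients are used in \eqref{eq:lozenge}.
\item[(ii)] The true risks converge. Let $E^A$, $E^B$ and $E^\lozenge$ denote the limits for the two profiles and for the lozenge model. There is $\Delta>0$, independent of $\lambda$, $\alpha$ and $\sigma$, such that as $\lambda\to\infty$,
$$
E^B_{test}-E^A_{test}=\frac{\Delta(\sigma^2+\alpha^2/2)}{\lambda^2}+O(\lambda^{-3}),\qquad
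E^B_{train}-E^A_{train}=\frac{3\Delta(\sigma^2+\alpha^2/2)}{\lambda^2}+O(\lambda^{-3}).
$$
The same expansions hold for $E^A-E^\lozenge$, with another $\Delta>0$.
\item[(iii)] If $(\alpha,\sigma)\ne(0,0)$, then for every $\lambda$ outside a discrete subset of $(0,\infty)$, the three limiting training risks are distinct, and so are the three limiting predictive risks.
\end{itemize}
\end{thm}

The size of a profile is measured in \cite[Assumption 2.3]{DB} by a factorization constant. That constant is at least $\gamma_{\max}$, and it is at most $2^{\ell/2}\gamma_{\max}$ for a profile with at most $2^\ell$ distinct rows. Its critical order is therefore also $n^{1/2-1/(2\ell)}$.

\subsection{Tensor asymptotic equivalents}

For $g\in(0,\infty)^n$, put $\Lambda_S(g)=\sum_iu_i^Sg_i$, and let $\kappa_S=|S|!\,c_{|S|}^2$. For $t\in[0,1]$ and $\nu>0$, set $\lambda_t=\lambda+t\sigma^2$ and
\begin{align}\label{eq:F}
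F^\otimes(g,\nu)={}&\frac1n\sum_{i}(\lambda_tg_i-\log g_i)+\nu-\psi\log\nu
+\frac1n\sum_{k}\log\big(1+(\nu c_1^2+t\alpha^2)\Lambda_{\{k\}}(g)\big)\notag\\
&+\frac1n\sum_{|S|\ge2}\log\big(1+\nu\kappa_S\Lambda_S(g)\big).
\end{align}
Let $F^\lozenge$ be obtained by replacing the second line with $\frac1n\nu\tc^2\sum_ig_i$. Each of these functions has a unique minimizer, by Lemma \ref{lem:stab} below. We denote its $g$-component by $g^\otimes(t)$ or $g^\lozenge(t)$. With primes denoting derivatives in $t$, define
$$
\mathcal E_{train}[g]=-\frac{\lambda^2}{n}\sum_{i}g_i'(0),\qquad
\mathcal E_{test}[g]=-\frac1n\sum_{i}\frac{g_i'(0)}{g_i(0)^2}.
$$

\begin{thm}\label{thm:tensor}
Under Assumptions \ref{hyp:entries} to \ref{hyp:uan},
$$
E_{train}-\mathcal E_{train}[g^\otimes]\to0\qquad\text{and}\qquad E^\lozenge_{train}-\mathcal E_{train}[g^\lozenge]\to0 .
$$
If Assumption \ref{hyp:test} also holds, the same is true for the predictive risks.
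\end{thm}

Thus the linear-plus-chaos approximation amounts to replacing $\log(1+x)$ with $x$ in the second line of \eqref{eq:F}.

\begin{rem}[Scope]
For the predictive risk, we prove that $\rho_n\to0$ is sufficient and that the bound on $\gamma_{\max}$ is optimal. We do not prove that $\rho_n\to0$ is necessary for it on every profile. We also do not treat a test profile that differs from the training profile, which \cite{DB} allows.
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

We first prove Theorem \ref{thm:tensor} and then deduce the other results. For each feature matrix under consideration, write
$$
Z=H/\sqrt n,\qquad M=\alpha^2XX^\top+\sigma^2I_n,\qquad Q(t)=(Z^\top Z+\lambda I_n+tM)^{-1},\qquad Q=Q(0).
$$
The training residual is $r=\lambda QY$. Its covariance given the design and the features is $\lambda^2QMQ=-\lambda^2Q'(0)$. We will approximate the diagonal of $Q(t)$ and then justify differentiating at $t=0$.

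\subsection{The fixed-point equations}

Let $v=(v_{iS})$ be a finite nonnegative array with $n$ rows and row sums at most $R$. Let $P=\diag(P_S)$ with $0\le P_S\le R$, and put $V_S(g)=\sum_iv_{iS}g_i$. Define
$$
F_v(g,\nu)=\frac1n\sum_i(\lambda_tg_i-\log g_i)+\nu-\psi\log\nu+\frac1n\sum_S\log\big(1+(\nu+tP_S)V_S(g)\big).
$$
Then $F^\otimes=F_v$ for $v_{iS}=\kappa_Su_i^S$ and $P_S=(\alpha/c_1)^2\mathbf 1_{|S|=1}$, where $S\ne\emptyset$. The row sums of this array are bounded, because
\begin{equation}\label{eq:distinct}
1-j^2\eta_n\le j!\sum_{|S|=j}u_i^S\le1 .
\end{equation}
Indeed, the middle term is the probability that $j$ independent draws from $(u_{ik})_k$ are distinct. The critical points of $F_v$ are the solutions of
\begin{equation}\label{eq:fp}
\frac1{g_i}=\lambda_t+\sum_S\frac{(\nu+tP_S)v_{iS}}{1+(\nu+tP_S)V_S(g)},\qquad
\frac\psi\nu=1+\frac1n\sum_S\frac{V_S(g)}{1+(\nu+tP_S)V_S(g)} .
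\end{equation}
For $F^\lozenge$, the terms with $|S|\ge2$ are replaced by $\nu\tc^2$ in the first equation and by $\frac1n\tc^2\sum_ig_i$ in the second.

\begin{lem}\label{lem:stab}
The function $F_v$ has a unique minimizer $(g,\nu)$. It is smooth in $(\lambda,t)$ and satisfies $(\lambda+C)^{-1}\le g_i\le\lambda^{-1}$ and $\psi/(1+R/\lambda)\le\nu\le\psi$, with $C$ independent of $\lambda$. Suppose that $(\hat g,\hat\nu)$ has coordinates in a fixed compact subset of $(0,\infty)$ and solves \eqref{eq:fp} with errors $e_1,\ldots,e_n$ and $e_0$. Then
$$
(\hat\nu-\nu)^2+\frac1n\sum_i(\hat g_i-g_i)^2\le C'\Big(e_0^2+\frac1n\sum_ie_i^2\Big),
$$
where $C'$ depends on the array only through $R$. The same holds for $F^\lozenge$.
\end{lem}

\begin{proof}
Use the variables $y_0=\log\nu$ and $y_i=\log g_i$. Each term of the sum over $S$ is the logarithm of a sum of exponentials of affine forms. It is therefore convex, and it is nonnegative. So is $\nu\sum_ig_i$. The other terms form a coercive function with Hessian $\diag(\nu,\lambda_tg_1/n,\ldots,\lambda_tg_n/n)$. This gives existence and uniqueness, and smoothness follows from the implicit function theorem. The bounds are read from \eqref{eq:fp}.

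On a fixed box, the function is strongly convex for the norm $(y_0^2+\frac1n\sum_iy_i^2)^{1/2}$. Its gradient at $(\hat g,\hat\nu)$ has coordinates $\hat\nu e_0$ and $\hat g_ie_i/n$, up to sign. The estimate follows.
\end{proof}

\subsection{Derivation of an equivalent for the diagonal of the resolvent}

We call $H=b\,\mathbf 1_m\mathbf 1_n^\top+\Psi\Phi^\top$, with $b\in\RR$, a \emph{product model} with array $v$ if the following conditions hold, for fixed $L$ and $R$ and for some $\eta\to0$.
\begin{itemize}
\item[-] The rows $\phi_i$ of $\Phi$ are independent and $\eta$-regular, with covariances $\diag_S(v_{iS})$. Moreover, $\alpha^2XX^\top=\Phi P\Phi^\top$.
\item[-] The rows $\omega_a$ of $\Psi$ are iid and independent of $\Phi$, and $\EE[\omega_a\omega_a^\top]=I$.
\item[-] With probability tending to one, the vectors $\Phi\omega_a/\sqrt n$ are $\eta$-regular given $\Phi$.
\end{itemize}

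\begin{prop}\label{prop:product}
For a product model, the minimizer of $F_v$ satisfies
\begin{equation}\label{eq:first}
\frac1n\sum_i\EE|Q_{ii}(t)-g_i(t)|\to0\qquad\text{for every }t\in[0,1].
\end{equation}
\end{prop}

\begin{proof}
Changing $b$ changes $Q(t)$ by a matrix of rank at most $2$ and norm at most $1/\lambda$. We may thus take $b=0$. Put $K=\Phi\Phi^\top$, $D=\nu I+tP$ and
$$
\bar Q(\nu)=(\nu K+\lambda I+tM)^{-1}=(\Phi D\Phi^\top+\lambda_tI)^{-1}.
$$

\emph{Averaging over $\Psi$.} Given $\Phi$, apply Lemma \ref{lem:res} to the $m$ vectors $\Phi\omega_a/\sqrt n$, with $A=\lambda I+tM$. They have the same covariance $K/n$, hence the same $\delta_a=\delta$. Let $\hat\nu=(m/n)/(1+\delta)$. With probability tending to one, $\hat\nu$ lies in a fixed compact interval $J\subset(0,\infty)$. Taking for $T$ the coordinate projections and a multiple of $K/n$ gives
\begin{equation}\label{eq:step1}
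\frac1n\sum_i|Q_{ii}(t)-\bar Q_{ii}(\hat\nu)|=o_\PP(1),\qquad
\frac\psi{\hat\nu}=1+\frac1n\Tr[K\bar Q(\hat\nu)]+o_\PP(1).
\end{equation}

\emph{Averaging over $\Phi$.} Fix a deterministic $\nu\in J$, and apply Lemma \ref{lem:res} to $z_i=D^{1/2}\phi_i$, with $A=\lambda_tI$. In the notation of that lemma, let $\hat g_i(\nu)=1/(\lambda_t(1+\delta_i))$. The Schur complement formula gives $\bar Q_{ii}(\nu)=1/(\lambda_t(1+q_i))$. Hence $\bar Q_{ii}(\nu)-\hat g_i(\nu)\to0$ in $L^2$, uniformly in $i$. The matrix $\bar G$ is diagonal, with
$$
\bar G_{SS}=\frac1{\lambda_t\big(1+(\nu+tP_S)V_S(\hat g)\big)} .
$$
Since $\delta_i=\Tr[\Sigma_i\bar G]+o(1)$, the pair $(\hat g(\nu),\nu)$ solves the first $n$ equations of \eqref{eq:fp} up to a uniform $o(1)$.

Next, we have
$$
\Tr[K\bar Q(\nu)]=\sum_iz_i^\top D^{-1}Gz_i=\sum_i\frac{z_i^\top D^{-1}G_iz_i}{1+q_i}.
$$
By Lemma \ref{lem:quad}, the numerator is close in $L^2$ to $\Tr[T_iG_i]$, where $T_i=\Sigma_iD^{-1}=\diag_S(v_{iS})$. This differs from $\Tr[T_iG]$ by at most $\|T_i\|/\lambda=o(1)$. Lemma \ref{lem:res} then yields
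\begin{equation}\label{eq:step2}
\frac1n\Tr[K\bar Q(\nu)]=\frac1n\sum_i\frac{\Tr[T_i\bar G]}{1+\delta_i}+o_\PP(1)
=\frac1n\sum_S\frac{V_S(\hat g)}{1+(\nu+tP_S)V_S(\hat g)}+o_\PP(1).
\end{equation}

\emph{Conclusion.} Since $\nu K\preceq\bar Q(\nu)^{-1}$, the functions $\bar Q_{ii}(\nu)$ and $\frac1n\Tr[K\bar Q(\nu)]$ have derivatives bounded by $1/(\lambda\nu)$ and $1/\nu^2$. Fix a finite $\epsilon$-net of $J$, and let $\nu'$ be its point nearest to $\hat\nu$. By \eqref{eq:step1} and \eqref{eq:step2}, the pair $(\hat g(\nu'),\nu')$ solves all of \eqref{eq:fp} up to $C\epsilon+o_\PP(1)$. Lemma \ref{lem:stab} gives $\frac1n\sum_i|Q_{ii}(t)-g_i(t)|\le C\epsilon+o_\PP(1)$. The left side is bounded and $\epsilon$ is arbitrary, so \eqref{eq:first} follows.
\end{proof}

We use three product models.

\emph{The Gaussian model.} Let $\Phi$ have independent $\mathcal N(0,v_{iS})$ entries with $\max v_{iS}\to0$, and let $\Psi$ be standard Gaussian. The columns of $\Phi$ and $\Psi$ indexed by singletons play the roles of $c_1X$ and $W$. Regularity holds because $\|\nabla\phi_i\|^2\le\max v_{iS}$, because $\frac1n\Tr K$ has variance $O(1/n)$, and because
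$$
\EE\|\nabla(\Phi\omega_a/\sqrt n)\|^4\le n^{-2}\EE\|K\|_F^2\le C/n+R\max v_{iS}.
$$
For $v_{iS}=\kappa_Su_i^S$, we do have $\max v_{iS}\le\sup_{j\ge1}c_j^2\min(1,j!\eta_n^j)\to0$.

\emph{The lozenge model.} Let $\phi_i$ consist of $c_1x_i$ and of $n$ independent signs multiplied by $\tc/\sqrt n$, the latter placed in columns that no other row uses. Let $\Psi$ be standard Gaussian. Then $K=c_1^2XX^\top+\tc^2I$, so $(X,\Psi\Phi^\top)$ has the law of $(X,H^\lozenge)$. Regularity follows as above. The equations \eqref{eq:fp} differ from those of $F^\lozenge$ by $O(1/n)$. Hence $H^\lozenge$ satisfies \eqref{eq:first} with $g=g^\lozenge$.

\emph{The multilinear model.} For $L\ge1$, let
$$
H^L_{ai}=c_0+\sum_{1\le|S|\le L}c_{|S|}\sqrt{|S|!}\;w_a^S\,x_i^S,\qquad \tau_L=\sum_{j>L}c_j^2 .
$$

\begin{lem}\label{lem:multi}
The matrix $H^L$ is a product model with array $\kappa_Su_i^S\mathbf 1_{|S|\le L}$, and
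$\limsup_n\max_i\EE(H_{ai}-H^L_{ai})^2\le\tau_L$.
\end{lem}

This lemma is proved in the Appendix. Since $\|ZQ(t)\|\le\lambda^{-1/2}$, the resolvent identity gives
$$
\|Q(t)-Q^L(t)\|_F\le2\lambda^{-3/2}\|Z-Z^L\|_F .
$$
Moreover, the minimizer of $F^\otimes$ solves the equations of the truncated array up to $C\tau_L$. Apply Proposition \ref{prop:product} and Lemma \ref{lem:stab}, whose constant does not depend on $L$. Letting $n\to\infty$ and then $L\to\infty$, we conclude that $H$ satisfies \eqref{eq:first} with $g=g^\otimes$.

\subsection{Proof of Theorem \ref{thm:tensor}}

Differentiating \eqref{eq:first} at $t=0$ requires an argument, because $\|M\|$ may diverge. The next lemma shows that the large eigenvalues of $M$ contribute little to the residual. For $T\ge1$, let $\Pi$ be the spectral projection of $X^\top X$ on $(T,\infty)$, and let $B_T=X\Pi X^\top$.

\begin{lem}\label{lem:top}
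For $H$, for $H^\lozenge$ and for the Gaussian model, $\limsup_n\frac1n\EE\Tr[QB_TQ]\le C/T$.
\end{lem}

\begin{proof}
Condition on $X$, or on $\Phi$ in the Gaussian model. The pairs formed by a row of $H$ and the corresponding $w_a$ are then iid. Write the conditional mean of $H_{ai}w_a$ as $c_1x_i+e_i$. In the last two models, $e_i=0$. For $H$, the conditional mean of $H^L_{ai}w_a$ is exactly $c_1x_i$. Bessel's inequality and Lemma \ref{lem:multi}, used for every $L$, therefore give $\max_i\EE\|e_i\|^2\to0$.

For every $\Theta\in\RR^{m\times p}$, the variational formula for ridge regression gives
\begin{equation}\label{eq:variational}
\lambda^2\Tr[QB_TQ]\le\lambda\Tr[QB_T]\le\|X\Pi-H^\top\Theta\|_F^2+n\lambda\|\Theta\|_F^2 .
\end{equation}
Take $\Theta=W\Pi/(c_1m)$. Row $i$ of $H^\top\Theta$ is an average of $m$ conditionally iid vectors with mean $\Pi(x_i+e_i/c_1)$. The expectation of the right side of \eqref{eq:variational}, divided by $n$, is thus at most
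$$
o(1)+\frac Cm\max_i\EE\big[(H_{ai}^2+1)\|\Pi w_a\|^2\big].
$$
We have $\operatorname{rank}\Pi\le\|X\|_F^2/T$. Hence $\EE\|\Pi w_a\|^4\le C\,\EE(\operatorname{rank}\Pi)^2\le Cn^2/T^2$. Since $\EE H_{ai}^4\le C$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Theorem \ref{thm:tensor} now follows from the next proposition.

\begin{prop}\label{prop:risks}
Suppose that one of the models $H$ and $H^\lozenge$ satisfies \eqref{eq:first} with $g$ equal to either $g^\otimes$ or $g^\lozenge$. Then its training risk is $\mathcal E_{train}[g]+o(1)$. Under Assumption \ref{hyp:test}, its predictive risk is $\mathcal E_{test}[g]+o(1)$.
\end{prop}

\begin{proof}
\emph{Step 1: difference quotients of the resolvent.} For $A\succeq0$,
$$
(Q^{-1}+tA)^{-1}=Q-tQAQ+t^2QA(Q^{-1}+tA)^{-1}AQ .
$$
Use this with $A=M$, and then with $A=M-\alpha^2B_T$, which satisfies $A\preceq M$ and $\|A\|\le CT$. We obtain
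$$
0\preceq QMQ-\frac{Q-Q(t)}t\preceq\alpha^2QB_TQ+CtT^2I .
$$
Choose $T=t^{-1/3}$. Lemma \ref{lem:top} and \eqref{eq:first} give, for $0<t\le1$,
\begin{equation}\label{eq:quot1}
\limsup_n\frac1n\sum_i\EE\Big|(QMQ)_{ii}-\frac{g_i(0)-g_i(t)}t\Big|\le Ct^{1/3}.
\end{equation}
The same argument proves \eqref{eq:quot1} for the Gaussian model.

\emph{Step 2: difference quotients of $g$.} We claim that, for every $n$ and every row-stochastic profile,
\begin{equation}\label{eq:quot2}
\frac1n\sum_i\Big|g_i'(0)+\frac{g_i(0)-g_i(t)}t\Big|\le Ct^{1/3}.
\end{equation}
For $g^\otimes$, fix $n$. Repeat each row and each column of the array $v$ exactly $N$ times, keep the value $P_S$ on the copies of column $S$, and divide the entries by $N$. The solution of \eqref{eq:fp} is unchanged, apart from being repeated. As $N\to\infty$, the Gaussian model with this array and $\lceil\psi Nn\rceil$ features satisfies \eqref{eq:quot1}, with a constant that does not depend on $n$ or on the profile. Comparing two values $t$ and $t'$ shows that the two difference quotients of $g$ differ on average by at most $C(t^{1/3}+t'^{1/3})$. Letting $t'\to0$ proves \eqref{eq:quot2}. For $g^\lozenge$, apply the same repetition to $(u_{ik})$ and use the lozenge model.

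Combining \eqref{eq:quot1} with \eqref{eq:quot2} and letting $t\to0$, we get
\begin{equation}\label{eq:second}
\frac1n\sum_i\EE\big|(QMQ)_{ii}+g_i'(0)\big|\to0 .
\end{equation}
This proves the statement on the training risk.

\emph{Step 3: leaving one sample out.} Let $z_i$ be column $i$ of $Z$, and let $\tilde z_i$ be the test feature vector with the same normalization. Put
$$
G=(ZZ^\top+\lambda I)^{-1},\qquad G_i=(ZZ^\top-z_iz_i^\top+\lambda I)^{-1},\qquad q_i=z_i^\top G_iz_i,\qquad\tilde q_i=\tilde z_i^\top G_iz_i .
$$
Then $1+q_i=1/(\lambda Q_{ii})$. The prediction at a feature vector $z$ is $z^\top\vartheta$, where $\vartheta=GZY$. Let $\vartheta_{-i}=G_i\sum_{j\ne i}z_jy_j$. The normal equations give $\vartheta=\vartheta_{-i}+G_iz_ir_i$, and therefore
$$
y_i-z_i^\top\vartheta_{-i}=(1+q_i)r_i,\qquad
\tilde y_i-\tilde z_i^\top\vartheta=(\tilde y_i-\tilde z_i^\top\vartheta_{-i})-\tilde q_ir_i .
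$$
The variables $\tilde y_i-\tilde z_i^\top\vartheta_{-i}$ and $y_i-z_i^\top\vartheta_{-i}$ have the same second moment. By \eqref{eq:second}, the bounded quantity $\frac1n\sum_i\EE[r_i^2]/(\lambda g_i(0))^2$ equals $\mathcal E_{test}[g]+o(1)$. It therefore suffices to prove that
\begin{equation}\label{eq:chi}
\frac1n\sum_i\EE\big[|\chi_i|r_i^2\big]\to0\qquad\text{for}\quad\chi_i=(1+q_i)^2-(\lambda g_i(0))^{-2}\quad\text{and for}\quad\chi_i=\tilde q_i^2 .
\end{equation}
In both cases, each moment of $\chi_i$ is bounded uniformly in $i$ and $n$.

\emph{Step 4: removing the weights $r_i^2$.} Assumption \ref{hyp:test} gives $\PP(\|x_i\|>C)=O(n^{-2})$. This follows from the Marcinkiewicz--Zygmund inequality in its first case and from Bernstein's inequality in its second. Given $x_i$ with $\|x_i\|\le C$, the entries of column $i$ of $H$ are iid with bounded moments. By Markov's inequality of order four, for $C'$ large, the event
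$$
\Omega=\big\{\max_i(\|z_i\|+\|\tilde z_i\|)\le C'\big\}
$$
has probability $1-O(1/n)$. The contribution of $\Omega^c$ to \eqref{eq:chi} is at most
$$
\EE\Big[\mathbf 1_{\Omega^c}\max_i|\chi_i|\,\frac{\Tr M}n\Big]\le Cn^{-1/2}n^{1/4}\to0 .
$$
On $\Omega$ we have $|\chi_i|\le C$. Also, $(QMQ)_{ii}\le CT+\alpha^2(QB_TQ)_{ii}$. By Lemma \ref{lem:top}, the contribution of $\Omega$ is at most
$$
CT\cdot\frac1n\sum_i\EE[|\chi_i|\mathbf 1_\Omega]+C/T+o(1).
$$
Since $T$ is arbitrary, it remains to prove that $\frac1n\sum_i\EE[|\chi_i|\mathbf 1_\Omega]\to0$. For the first choice of $\chi_i$, this follows from \eqref{eq:first}, because $|\chi_i|\le C|Q_{ii}-g_i(0)|$ on $\Omega$.

\emph{Step 5: the cross term.} Let $\bar z=c_0\mathbf 1_m/\sqrt n$ for $H$, and $\bar z=0$ for $H^\lozenge$. Write $z_i=\bar z+\zeta_i$ and $\tilde z_i=\bar z+\tilde\zeta_i$. On $\Omega$,
$$
\sum_i(\bar z^\top G_iz_i)^2=\sum_i(1+q_i)^2(\bar z^\top Gz_i)^2\le C\,\bar z^\top GZZ^\top G\bar z\le C .
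$$
Given $W$, the vector $\tilde\zeta_i$ is a copy of $\zeta_i$ that is independent of $Z$. Hence
$$
\EE(\tilde\zeta_i^\top G_iz_i)^2\le C\Big(\EE\big\|\EE[\zeta_i\zeta_i^\top\mid W]\big\|_F^2\Big)^{1/2}=C\big(\EE(\zeta_i^\top\tilde\zeta_i)^2\big)^{1/2}.
$$
Expand the last square as a sum over pairs $(a,a')$. The terms with $a=a'$ contribute $O(1/n)$. For $a\ne a'$, Lyapunov's theorem shows that the four products of $w_a,w_{a'}$ with $x_i,\tilde x_i$ converge jointly to independent standard Gaussian variables, along any sequence of rows $i$. The four corresponding coordinates of $\sqrt n\zeta_i$ and $\sqrt n\tilde\zeta_i$ thus converge to independent centered variables, and their moments are bounded. Hence $\EE(\zeta_i^\top\tilde\zeta_i)^2\to0$ uniformly in $i$. This proves \eqref{eq:chi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff} and Corollary \ref{cor:upper}}\label{sec:proofiff}

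\emph{Condition (a) implies (b) and the predictive equivalent.} Let $(g,\nu)$ minimize $F^\lozenge$. It solves the equations of $F^\otimes$ with errors $\nu d_i$ and $\frac1n\sum_ig_id_i$, where
$$
d_i=\tc^2-\sum_{|S|\ge2}\frac{\kappa_Su_i^S}{1+\nu\kappa_S\Lambda_S(g)}\in[0,\tc^2].
$$
Draw $i$ uniformly, and then draw $k_1,k_2,\ldots$ independently from $(u_{ik})_k$. For each $j$,
$$
\frac{j!}n\sum_{|S|=j}\Lambda_S\min(1,\Lambda_S)=\EE\big[\mathbf 1_{k_1,\ldots,k_j\text{ distinct}}\min(1,\Lambda_{\{k_1,\ldots,k_j\}})\big].
$$
Loads decrease when a set grows, so this quantity is at most $\rho_n$ for $j\ge\ell$. Together with \eqref{eq:distinct}, this gives
$$
\frac1n\sum_id_i\le\sum_{j\ge\ell}c_j^2\min\big(1,\;j^2\eta_n+Cj!\,\rho_n\big).
$$
The right side tends to zero by dominated convergence. By Lemma \ref{lem:stab}, $H$ satisfies \eqref{eq:first} with $g=g^\lozenge$. Proposition \ref{prop:risks}, applied to both models, gives the two equivalents.

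Clearly (b) implies (c).

\emph{Condition (c) implies (d), and the one-sided bound holds.} The measures $\mu_n$ and $\mu_n^\lozenge$ have bounded first moments. Consider any subsequence along which they converge weakly, to $\mu$ and $\mu^\lozenge$. The Gaussian model with array $\kappa_Su_i^S$ satisfies \eqref{eq:first} with the same $g$ as $H$, for every $\lambda$. Its mean spectral distribution therefore also converges to $\mu$.

Given $\Phi$, the matrix $ZZ^\top$ of that model has the law of $\mathcal GK\mathcal G^\top/n$, where $\mathcal G\in\RR^{m\times n}$ is standard Gaussian. The same holds for the lozenge model, with $K^\lozenge=c_1^2XX^\top+\tc^2I$ in place of $K$. By \eqref{eq:distinct}, the matrix
$$
\EE[K\mid X]=c_1^2XX^\top+\diag_i\Big(\sum_{|S|\ge2}\kappa_Su_i^S\Big)
$$
is within $o(1)$ of $K^\lozenge$ in operator norm. The function $f_y(x)=(y-x)_+$ is convex and Lipschitz, so $K\mapsto\Tr f_y(\mathcal GK\mathcal G^\top/n)$ is convex. Since $ZZ^\top$ and $Z^\top Z$ have the same nonzero eigenvalues, Jensen's inequality gives in the limit
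\begin{equation}\label{eq:order}
\int f_y\,d\mu\ge\int f_y\,d\mu^\lozenge\qquad\text{for all }y>0 .
\end{equation}

When $\alpha=0$ and $\sigma=1$, the training risk is the integral, against the mean spectral distribution, of
$$
\frac{\lambda^2}{(x+\lambda)^2}=\int_0^\infty f_y(x)\,\frac{6\lambda^2}{(y+\lambda)^4}\,dy .
$$
This proves the last assertion of the theorem. Under (c), it also forces equality in \eqref{eq:order} for all $y$. Thus $\mu=\mu^\lozenge$, and (d) follows.

\emph{Condition (d) implies (a).} Take $t=0$, and write $x_S=\nu\kappa_S\Lambda_S(g)$. By \eqref{eq:distinct},
\begin{equation}\label{eq:gap}
\frac1n\sum_{|S|\ge2}\big(x_S-\log(1+x_S)\big)\le F^\lozenge(g,\nu)-F^\otimes(g,\nu)\le\frac{\nu\tc^2}n\sum_ig_i .
\end{equation}
Let $\mathcal D_n(\lambda)=\min F^\lozenge-\min F^\otimes$. Then $0\le\mathcal D_n(\lambda)\le\psi\tc^2/\lambda$. The derivative in $\lambda$ of either minimum is $\frac1n\sum_ig_i$. Hence
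$$
\mathcal D_n(1)=\int_1^\infty\frac1n\sum_i(g_i^\otimes-g_i^\lozenge)\,d\lambda .
$$
By Lemma \ref{lem:stab}, the integrand is $O(\lambda^{-2})$ uniformly in $n$. By (d) and \eqref{eq:first}, it tends to zero pointwise. Thus $\mathcal D_n(1)\to0$.

Now evaluate the lower bound of \eqref{eq:gap} at the minimizer of $F^\lozenge$, with $\lambda=1$. There, $x_S\ge\Lambda_S/C$ for $|S|=\ell$, because $c_\ell\ne0$. Since $x-\log(1+x)\ge\frac14x\min(1,x)$, we obtain $\mathcal D_n(1)\ge\rho_n/C$. Hence $\rho_n\to0$, and Theorem \ref{thm:iff} is proved.

For Corollary \ref{cor:upper}, note that $\rho_n\le\max_{|S|=\ell}\Lambda_S$. In case (i), $\eta_n=o(n^{-1/\ell})$. Then $\Lambda_S\le n\eta_n^\ell\to0$, and Assumption \ref{hyp:test} holds. In case (ii), $\Lambda_S\le\eta_n^{\ell-1}\max_k\Lambda_{\{k\}}\le C\eta_n^{\ell-1}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{Construction of the two profiles}

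Fix $\zeta>0$ and let $d=\lceil\zeta n^{1/\ell}\rceil$. Choose $2\ell$ disjoint blocks of $d$ coordinates, denoted $I_{j,e}$ for $1\le j\le\ell$ and $e=\pm1$. To each $s\in\{\pm1\}^\ell$, associate the probability vector
$$
u_k^{(s)}=\frac1{2p}+\frac{1+es_j}{4\ell d}\quad\text{if }k\in I_{j,e},\qquad
u_k^{(s)}=\frac1{2p}\quad\text{outside the blocks}.
$$
Class $s$ spreads half of its variance uniformly, and places the other half on one block of each pair. The profile $\Gamma^A$ uses all $2^\ell$ classes equally often. The profile $\Gamma^B$ uses equally often the classes with $s_1\cdots s_\ell=1$.

We have $\gamma_{\max}^2=\frac12+\frac p{2\ell d}$, so the required bound holds when $\zeta$ is large enough. Assumptions \ref{hyp:uan} and \ref{hyp:test} hold as well. Each column depends on at most one sign, and any $\ell-1$ signs are uniformly distributed in both profiles. This proves the first assertion of (i).

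Let $|S|=\ell$. Averaging over uniform $s\in\{\pm1\}^\ell$, we have
$$
\Lambda_S^B-\Lambda_S^A=n\,\EE_s\Big[s_1\cdots s_\ell\prod_{k\in S}u_k^{(s)}\Big].
$$
This vanishes unless $S$ has one coordinate in a block $I_{j,e_j}$ for each $j$. For these $(2d)^\ell$ sets, it equals $e_1\cdots e_\ell\,n(4\ell d)^{-\ell}$. They all have the same load $\Lambda_S^A$, which is at least $n(4\ell d)^{-\ell}$. The cross terms therefore cancel in the sum of squares, and
\begin{equation}\label{eq:moments}
\frac1n\sum_{|S|=\ell}\big((\Lambda_S^B)^2-(\Lambda_S^A)^2\big)\to(8\ell^2\zeta)^{-\ell},\qquad
\liminf_n\frac1n\sum_{|S|=\ell}(\Lambda_S^A)^2\ge(8\ell^2\zeta)^{-\ell}.
\end{equation}

\subsubsection{The limiting equations}

Each profile is invariant under a group of simultaneous permutations of rows and columns that is transitive on the rows. For $\Gamma^B$, one flips an even number of signs and exchanges the corresponding blocks. By uniqueness, $g_i=g$ does not depend on $i$, so we may average the first equation of \eqref{eq:fp} over $i$.

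Singletons outside the blocks have load $n/(2p)$. Singletons inside the blocks contribute $O(d/n)$ to the equations. Sets with $2\le|S|<\ell$ have $\kappa_S=0$. The loads tend to zero uniformly over the sets with $|S|>\ell$, and over those with $|S|=\ell$ that are not contained in the union of the blocks. The remaining sets fall into finitely many types, according to their numbers of elements in each block. For each type, the load converges, and so does the number of sets divided by $n$.

With $y=\nu c_1^2+t\alpha^2$, the equations therefore converge, locally uniformly, to
\begin{equation}\label{eq:limit}
\frac1g=\lambda+t\sigma^2+\frac y{2+\varphi yg}+\nu\,\Xi(\nu g),\qquad
\frac\psi\nu=1+\frac{c_1^2g}{2+\varphi yg}+g\,\Xi(\nu g),\qquad
\Xi(z)=\int\frac{d\pi(x)}{1+xz}.
\end{equation}
Here $\pi$ is a finitely supported measure on $[0,\infty)$, with mass $\tc^2$ and first moment
$$
\mathfrak m=(\ell!\,c_\ell^2)^2\lim_n\frac1n\sum_{|S|=\ell}\Lambda_S^2 .
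$$
For the lozenge model, $\pi=\tc^2\delta_0$ under both profiles. By \eqref{eq:moments}, $0=\mathfrak m^\lozenge<\mathfrak m^A<\mathfrak m^B$.

The system \eqref{eq:limit} describes the critical points of
$$
\lambda_tg-\log g+\nu-\psi\log\nu+\varphi^{-1}\log(1+\varphi yg/2)+\int x^{-1}\log(1+x\nu g)\,d\pi(x),
$$
where the integrand is $\nu g$ at $x=0$. As in Lemma \ref{lem:stab}, there is a unique critical point and its Hessian is nondegenerate. The solution is thus real analytic in $(\lambda,t)$. The finite-$n$ solutions converge to it by compactness, and their derivatives at $t=0$ converge by \eqref{eq:quot2}. Theorem \ref{thm:tensor} gives
\begin{equation}\label{eq:limrisk}
\lim_nE_{test}=\partial_t(1/g)\big|_{t=0},\qquad \lim_nE_{train}=(\lambda g)^2\,\partial_t(1/g)\big|_{t=0}.
\end{equation}
The lozenge part of this argument applies to any nonzero values of the two coefficients, which completes the proof of (i).

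\subsubsection{Comparison of the limits}

Let $w=1/\lambda$. In the unknowns $(\lambda g,\nu)$, the system \eqref{eq:limit} is analytic near $w=0$, where it reduces to $\lambda g=1$ and $\nu=\psi$. Its solution is thus analytic in $(w,t)$ near $(0,0)$, and the expansions below may be differentiated in $t$. With $a=c_1^2/2+\tc^2$ and $b=\sigma^2+\alpha^2/2$, all three models satisfy
$$
1/g=\lambda+\psi a+bt+O(w),\qquad \nu=\psi(1-aw)+O(w^2).
$$

Write $\Xi(z)=\tc^2-\mathfrak mz+\mathfrak m_2z^2+O(z^3)$, and let $[\,\cdot\,]$ denote the difference of a quantity between two of the models. The last display gives $[g]=O(w^3)$ and $[\nu]=O(w^2)$. The second equation of \eqref{eq:limit} then gives $[\nu]=\psi^2[\mathfrak m]w^2+O(w^3)$. The first gives
$$
[1/g]=a[\nu]-[\mathfrak m]\nu^2g+\psi^3[\mathfrak m_2]w^2+O(w^3)
=-\psi^2[\mathfrak m](w-btw^2)+C_*w^2+O(w^3),
$$
where $C_*$ does not depend on $t$. Hence
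$$
[\partial_t(1/g)]=\psi^2[\mathfrak m]\,b\,w^2+O(w^3),\qquad
[(\lambda g)^2]=2\psi^2[\mathfrak m]\,w^2+O(w^3).
$$
Since $\partial_t(1/g)=b+O(w)$, assertion (ii) follows from \eqref{eq:limrisk}, with $\Delta=\psi^2[\mathfrak m]$. If $b>0$, each difference of limiting risks is a nonzero analytic function of $\lambda\in(0,\infty)$. Its zeros are isolated, which proves (iii). \qed

\section{Examples}\label{sec:examples}

In this section, $p\asymp n$.

\subsection{Power-law profiles}

Let $u_{ik}$ be proportional to $k^{-a}$. If $0\le a<1$ and $k$ is drawn from this law, then $pu_{ik}$ is tight. A typical $\ell$-tuple therefore has load $O_\PP(n^{1-\ell})$, and $\rho_n\to0$. Both lozenge equivalents are correct, although $\gamma_{\max}\asymp n^{a/2}$ may be far above the worst-case threshold.

If $a=1$, then $\eta_n\sim1/\log p$, and $\log k/\log p$ converges in law to a uniform variable on $[0,1]$. For a set $S$ of $j$ independent draws, $\log\Lambda_S/\log n$ converges in law to $1-U_1-\cdots-U_j$, with independent uniform variables $U_1,\ldots,U_j$. The load thus diverges with limiting probability $1/j!$ and vanishes otherwise. Hence $\rho_n\to1/\ell!$, and the lozenge equivalent of the training risk fails.

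The first argument of Section \ref{sec:proofiff} shows that the correct risks are then those of the lozenge model with $\tc^2$ replaced by
$$
\sum_{j\ge2}\Big(1-\frac1{j!}\Big)c_j^2 .
$$
For the predictive risk, we assume here that the entries are sub-Gaussian. For $h(x)=x^3$, the chaos variance is $5$ instead of $6$.

\subsection{Activations without a linear part}

The assumption $\theta_{lin}\ne0$ cannot be removed from Theorem \ref{thm:iff}. Take $h(x)=x^3-3x$, Gaussian entries, $\alpha=1$ and $\sigma=0$. Let every row be uniform on the same $d=\lceil\zeta\sqrt n\rceil$ coordinates. Then $\gamma_{\max}\asymp n^{1/4}$ and $\rho_n\le n/d^3\to0$. Since $H^\lozenge=\sqrt6\,Z^G$ is independent of $X$, Jensen's inequality gives
$$
\liminf_nE^\lozenge_{train}\ge\frac{\lambda^2}{(\lambda+6\psi)^2}.
$$

Restrict each $w_a$ to the $d$ active coordinates. Gaussian integration by parts gives
$$
\EE_w\big[h(w^\top x)(\|w\|^2-d-2)w\big]=\EE_w\big[\nabla_w\Delta_wh(w^\top x)\big]=6\|x\|^2x .
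$$
Apply \eqref{eq:variational} with $\Pi=I$ and with the matrix $\Theta$ whose rows are $(\|w_a\|^2-d-2)w_a/(6m)$. As in the proof of Lemma \ref{lem:top}, we obtain
$$
E_{train}\le\EE\big[\|x_1\|^2(\|x_1\|^2-1)^2\big]+Cd^2/m\le C\zeta^2+o(1).
$$
For small $\zeta$, the lozenge equivalent thus fails already at $\gamma_{\max}\asymp n^{1/4}$, although $\ell=3$. We do not determine the exact threshold when $\theta_{lin}=0$.

\subsection{Profiles with a dominant coordinate}

Without the condition $\eta_n\to0$, the risks are no longer determined by the profile. Take $p=n$, $u_{ik}=\mathbf 1_{i=k}$, $h(x)=x^3$ and Gaussian $W$. Then $H=(w_{ai}^3)\diag_i((x'_{ii})^3)$. Its limiting spectrum is the Marchenko--Pastur law whose population distribution is that of $15(x'_{11})^6$. This limit has mean $15\psi$ for sign entries and $225\psi$ for Gaussian entries. The two limiting training risks at $\alpha=0$ and $\sigma=1$ therefore differ for some $\lambda$.

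\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:quad}}

Write $z=\sum_{S\ne\emptyset}\xi^Sb_S$, where $(\xi_k)$ are the underlying variables. For a unit vector $y$,
$$
\EE(y^\top z)^2=\sum_S(y^\top b_S)^2\le\sum_S|S|(y^\top b_S)^2=\EE\|\nabla z^\top y\|^2\le\eta .
$$

For the second bound, we may assume that $A$ is symmetric. Write $z=z^{(k)}+\xi_k\partial_kz$, where $z^{(k)}$ and $\partial_kz$ do not depend on $\xi_k$. The variance of $z^\top Az$ with respect to $\xi_k$ alone is at most
$$
C\big((\partial_kz^\top Az^{(k)})^2+(\partial_kz^\top A\,\partial_kz)^2\big)=C\,\EE_{\xi_k}(\partial_kz^\top Az)^2 .
$$
The Efron--Stein inequality and Lemma \ref{lem:hyper} give
$$
\Var(z^\top Az)\le C\,\EE\|\nabla z^\top Az\|^2\le C\|A\|^2(\EE\|\nabla z\|^4)^{1/2}(\EE\|z\|^4)^{1/2}\le C\eta\|A\|^2 .
$$

\subsection{Proof of Lemma \ref{lem:res}}

We use the identities $Gz_j=G_jz_j/(1+q_j)$ and $G_j-G=Gz_jz_j^\top G_j$. We also use the bounds
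\begin{equation}\label{eq:ward}
\sum_j\|T^{1/2}Gz_j\|^2\le\Tr[TG]\le\frac1\lambda,\qquad
\sum_j\frac{\Tr[T\bar G\Sigma_j\bar G]}{1+\delta_j}\le\Tr[T\bar G]\le\frac1\lambda .
\end{equation}

\emph{Fluctuations.} Let $U_j=\|T^{1/2}G_jz_j\|^2$, and let $\EE_j$ denote expectation over $z_j$. Since $q_j\le\|z_j\|^2/\lambda$, Lemma \ref{lem:hyper} gives $\EE_j[U_j(1+q_j)^2]\le C\,\EE_jU_j$. By the Cauchy--Schwarz inequality,
$$
(\EE_jU_j)^2\le\EE_j\Big[\frac{U_j}{(1+q_j)^2}\Big]\,\EE_j\big[U_j(1+q_j)^2\big]\le C\,\EE_j\|T^{1/2}Gz_j\|^2\;\EE_jU_j .
$$
Hence $\sum_j\EE U_j\le C$ by \eqref{eq:ward}. Moreover, $\EE_jU_j=\Tr[TG_j\Sigma_jG_j]\le\eta/\lambda^2$, and $0\le\Tr[T(G_j-G)]\le U_j$. The Efron--Stein inequality and Lemma \ref{lem:hyper} yield
$$
\Var(\Tr[TG])\le\sum_j\EE U_j^2\le C\sum_j\EE(\EE_jU_j)^2\le C\eta .
$$

Next, decompose
$$
q_j-\delta_j=\big(q_j-\Tr[\Sigma_jG_j]\big)+\Tr[\Sigma_j(G_j-G)]+\big(\Tr[\Sigma_jG]-\delta_j\big).
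$$
The first term is controlled by Lemma \ref{lem:quad}, and the last by the variance bound just proved. The middle term lies in $[0,\eta/\lambda]$. Thus $\EE(q_j-\delta_j)^2\le C\eta$. Since $\EE(q_j-\delta_j)^6\le C$, we also have $\EE(q_j-\delta_j)^4\le C\eta^{1/2}$.

\emph{Bias.} By independence, $\EE[G_j\Sigma_j]=\EE[(1+q_j)Gz_jz_j^\top]$. Inserting this in the resolvent identity gives
$$
\EE G-\bar G=\sum_j\EE\Big[G\Big(\frac{\Sigma_j}{1+\delta_j}-z_jz_j^\top\Big)\Big]\bar G
=\sum_j\frac{\EE[Gz_j\zeta_j^\top]\,\bar G}{1+\delta_j},\qquad
\zeta_j=(q_j-\delta_j)z_j-\Sigma_jG_jz_j .
$$
The fourth-moment bound, Lemma \ref{lem:hyper} and the inequality $\Sigma_jG_j\Sigma_jG_j\Sigma_j\preceq\lambda^{-2}\eta^2\Sigma_j$ show that
$$
\EE\|T^{1/2}\bar G\zeta_j\|^2\le C\eta^{1/4}\Tr[T\bar G\Sigma_j\bar G].
$$
By the Cauchy--Schwarz inequality and \eqref{eq:ward},
$$
\big(\Tr[T(\EE G-\bar G)]\big)^2\le\Big(\sum_j\EE\|T^{1/2}Gz_j\|^2\Big)\Big(\sum_j\frac{\EE\|T^{1/2}\bar G\zeta_j\|^2}{(1+\delta_j)^2}\Big)\le C\eta^{1/4}.
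$$
Together with the bounds on the fluctuations, this proves the lemma.

\subsection{Proof of Lemma \ref{lem:multi}}

Constants may depend on $L$ in this proof, and sets $S$ satisfy $1\le|S|\le L$. Put $\phi_{iS}=c_{|S|}\sqrt{|S|!}\,x_i^S$ and $\omega_{aS}=w_a^S$. Distinct multilinear monomials are uncorrelated, so these vectors have the required covariances.

\emph{Regularity.} For $\xi\in\RR^p$, define
$$
A^i_{kl}(\xi)=\sum_{S\ni k,l}\kappa_Su_i^S\,\xi^{S\setminus\{k\}}\xi^{S\setminus\{l\}} .
$$
Let $\xi$ be $x'_i$ or $w_a$. By Minkowski's inequality, $A^i_{kl}(\xi)$ has $L^2$ norm at most $Cu_{ik}u_{il}$ for $k\ne l$, and at most $Cu_{ik}$ for $k=l$. Hence $\EE\|A^i(\xi)\|_F^2\le C\eta_n$. Since $\nabla\phi_i^\top\nabla\phi_i=A^i(x_i')$, the vector $\phi_i$ is $C\sqrt{\eta_n}$-regular.

Now regard $z=\Phi\omega_a/\sqrt n$ as a function of $w_a$. The entries of $n\nabla z\nabla z^\top$ are $\langle\nabla H^L_{ai},\nabla H^L_{aj}\rangle$. For $i\ne j$, averaging first over the independent rows $x_i$ and $x_j$ gives
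$$
\EE\langle\nabla H^L_{ai},\nabla H^L_{aj}\rangle^2=\EE\sum_{k,l}A^i_{kl}(w_a)A^j_{kl}(w_a)\le C\eta_n .
$$
For $i=j$, the expectation is at most $C$ by Lemma \ref{lem:hyper}. Thus $\EE\|\nabla z\|^4\le C(\eta_n+1/n)$. Also, $\EE[\|z\|^2\mid\Phi]=\frac1n\sum_i\|\phi_i\|^2$ has bounded mean and variance $O(1/n)$. Markov's inequality gives the last condition in the definition of a product model.

\emph{Approximation.} Fix any sequence of rows $i=i(n)$, and let $s_j=\sum_k(w_{ak}x_{ik})^j$. By Lyapunov's theorem, $s_1$ converges in law to $\mathcal N(0,1)$. Moreover, $\EE(s_2-1)^2\le C\eta_n$, and $\EE|s_j|\le C\eta_n^{j/2-1}$ for $3\le j\le L$. All these variables are bounded in every $L^r$.

Newton's identities state that, as formal power series in $z$,
$$
\prod_k(1+zw_{ak}x_{ik})=\exp\Big(\sum_{j\ge1}(-1)^{j-1}\frac{s_jz^j}j\Big).
$$
Thus $j!\sum_{|S|=j}w_a^Sx_i^S$ is a fixed polynomial in $s_1,\ldots,s_j$. It reduces to $\mathrm{He}_j(s_1)$ when $s_2=1$ and $s_3=\cdots=s_j=0$. It follows that $H^L_{ai}-h_L(s_1)\to0$ in $L^2$, where $h_L=\sum_{j\le L}c_j\mathrm{He}_j/\sqrt{j!}$. Finally, $H_{ai}=h(s_1)$, and $\EE(h-h_L)^2(s_1)\to\tau_L$ by Assumption \ref{hyp:h}, the continuous mapping theorem and uniform integrability. This proves the lemma.

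\end{document}
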